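# LEARNING NONPARAMETRIC DIRECTED ACYCLIC GRAPHS UNDER ARBITRARY SELECTION BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Directed acyclic graph (DAG) models are often fitted to samples that have passed through an unknown filter. This paper shows that a sparse nonparametric DAG can be learned almost exactly without any model for the filter. Units are retained by an arbitrary rule, which may depend on all $p$ variables, and only a fraction $\alpha$ of the population need survive. We consider additive noise models with bounded mechanisms, arbitrary depth and unordered noise variances. We give a polynomial-time algorithm that uses $O(\log p)$ observations, does not know $\alpha$, and recovers all but $O(D\log(1/\alpha))$ parent sets, where $D\ge1$ bounds the out-degree. For Lipschitz mechanisms and Gaussian-type noise, this number of errors is minimax optimal in order. With bounded degrees, a vanishing fraction of errors is therefore attainable exactly when $\log(1/\alpha)=o(p)$. For analytic mechanisms and compactly supported noise, only $O(\log(1/\alpha))$ false edges are reported, whatever the out-degree. Identification through noise variances has no such stability: discarding five percent of the population can reverse every edge.

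*Key words and phrases:* Additive noise model, causality, minimax optimality, nonparametric DAG, selection bias, truncation.

## 1. Introduction

A directed acyclic graph (DAG) describes which variables in a population act directly on which others. The available data rarely come from the whole population. Patients must be admitted, cells must pass quality control, and records must be complete. Each filter can create and remove dependence, and the analyst seldom knows which variables it involves.

In the absence of selection, nonparametric DAG learning is well developed for additive noise models (ANMs). The main approaches test the independence of residuals (Hoyer et al., 2009; Peters et al., 2014), maximize a likelihood (Bühlmann, Peters and Ernest, 2014), examine the score function (Rolland et al., 2022), or compare residual variances (Gao, Ding and Aragam, 2020). Most of them first construct a causal ordering, so one early mistake can affect many later decisions.

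Existing work on selection obtains its conclusions from structure in the filter. Constraint-based methods use the conditional independences that survive it (Spirtes, Meek and Richardson, 1995; Versteeg, Zhang and Mooij, 2022), and none need survive when it involves all the variables. Zhang et al. (2016) study selection on the effect in a cause-effect pair, and Kaltenpoth and Vreeken (2023) use parametric or invariance assumptions. Closest to our setting, Qiu et al. (2026) treat ANMs under hard truncation by score matching. Some restriction is unavoidable if everything is to be recovered. Even a Gaussian law cannot be estimated under an arbitrary unknown truncation (Daskalakis et al., 2018), although it can when the truncation set has limited complexity (Kontonis, Tzamos and Zampetakis, 2019).

Our starting point is Deng, He and Lv (2025), who recover a nonparametric DAG layer by layer through kernel ridge regression, under an ordering condition on the noise variances. Their model has strictly positive noise densities, while their theory takes the data to be compactly supported. Both features are present when a population is observed through a bounded window. This raises the question of how much of a DAG survives an unknown window. Under their variance condition alone, none of it need survive (Theorem 1).

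In this paper, we leave the selection rule unrestricted and bound the number of errors it can cause. We show that selection with survival probability $\alpha$ damages only $O(\log(1/\alpha))$ nodes. We then give an algorithm that recovers the parents of every node other than these and their children. The bound does not involve the number of nodes or layers, and it remains informative when $\alpha=e^{-cp}$ for a small $c>0$. Both positive and compactly supported noise densities are covered. No variance ordering, faithfulness or genericity is assumed. To our knowledge, this is the first guarantee of almost exact DAG recovery under unrestricted selection.

The main contribution is this bound together with a matching lower bound. The proof has two parts. First, after a few variables are conditioned on, the remaining members of any small set of nodes nearly obey their original equations. Second, a regression with an independent residual cannot make real use of undamaged nodes that come later in the causal order. Each parent set can therefore be found separately, and errors do not propagate.

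The first part adapts the entropy argument of Raz (1998) and the fixing of a few coordinates in Unruh (2007) and Grinberg, Shaltiel and Viola (2018), which concern product measures. Its pigeonhole step resembles that of Gur and Lachish (2020). The use of extreme values in the second part goes back to Peters, Janzing and Schölkopf (2011) for discrete pairs. Intersecting the accepted sets is borrowed from Peters, Bühlmann and Meinshausen (2016).

Section 2 presents the model and shows how selection can be localized. Section 3 gives the algorithm, and Section 4 states its guarantees. Section 5 constructs the examples that prove optimality, and Section 6 discusses limitations. All other proofs are in the Supplementary Material below.

## 2. Learning Nonparametric Directed Acyclic Graph under Selection

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\ldots,p\}$, $p\ge2$, with parent sets $\mathrm{pa}_j$. In the analysis, the nodes are labelled so that parents precede children. The algorithm does not use this labelling. The population law $P$ of $X=(X_1,\ldots,X_p)$ is given by

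$$X_j=f_j(X_{\mathrm{pa}_j})+N_j,\qquad j\in\mathcal V,\tag{2.1}$$

where the $N_j$ are independent, with unknown and possibly different laws.

Fix an integer $d\ge1$ and numbers $L\ge4$ and $\gamma\ge1$. Throughout, $c$ and $C$ denote positive constants that depend only on $(d,L,\gamma)$ and may change from line to line.

**Assumption 1.** *For all $j$, we have $|\mathrm{pa}_j|\le d$ and $f_j\in\mathcal F_{|\mathrm{pa}_j|}$. All the nodes fall under the same one of the following two cases.*

*(P) Positive densities. Put $I=\mathbb R$. The class $\mathcal F_m$ consists of the functions $\mathbb R^m\to[-L,L]$ that are $L$-Lipschitz in the maximum norm. The density of $N_j$ at $x$ lies between $e^{-L(1+x^2)}$ and $Le^{-x^2/L}$.*

*(C) Compact support. Put $I=[-L,L]$ and $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,I)<1/L\}$. The class $\mathcal F_m$ consists of the real functions on $I^m$ that have a holomorphic extension to $\Omega^m$ bounded by $L$. For every $x\in I^{\mathrm{pa}_j}$, we have $f_j(x)+N_j\in I$ almost surely. The density of $N_j$ is at most $L$, and its upper endpoint $r_j$ satisfies $\Pr(N_j>r_j-t)\ge t^\gamma/L$ for $0<t\le1$.*

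Case (P) includes Gaussian noise with unequal variances. Case (C) includes uniform noise, and mechanisms in a ball of the Gaussian reproducing kernel Hilbert space.

**Assumption 2.** *There is $\beta\in(0,1/2]$ such that, for every edge $k\to j$, some $x,x'\in[-L,L]^{\mathrm{pa}_j}$ that differ only in coordinate $k$ satisfy $|f_j(x)-f_j(x')|\ge\beta$.*

This requires only that every parent have an effect. In case (C), second derivatives are bounded, so it follows from a lower bound on the gradient norms of the kind used by Deng, He and Lv (2025).

A unit with value $x$ is retained with probability $s(x)$, where $s:\mathbb R^p\to[0,1]$ is an arbitrary unknown measurable function. We observe $n$ independent draws from

$$Q(dx)=\frac{s(x)P(dx)}{E_Ps(X)},\qquad\text{where }E_Ps(X)\ge\alpha.\tag{2.2}$$

Selection that also depends on unobserved quantities has this form after averaging over them. Since $dQ/dP\le1/\alpha$,

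$$\kappa:=\mathrm{KL}(Q\,\|\,P)\le\log(1/\alpha).$$

Most of our results use only $\kappa<\infty$. They therefore also cover dependent noise terms, for which $\kappa$ is the total correlation of the noise vector. We measure accuracy by

$$\mathrm{Err}=\#\{j:\widehat{\mathrm{pa}}_j\ne\mathrm{pa}_j\}.$$

### 2.1. Instability of variance ordering

Identifiability does not by itself limit the damage that selection can do.

**Theorem 1.** *Let $0<b<1$. Let $P$ be the chain $X_1=N_1$, $X_{j+1}=bX_j+N_{j+1}$, with standard normal noise, and let $P'$ be the same chain with the labels reversed. For every $p$, there is one law $Q$ that arises from both $P$ and $P'$ by selection with $\alpha=\sqrt{1-b^2}$.*

Both chains satisfy the variance condition of Deng, He and Lv (2025), with a gap that does not depend on $p$. For $b=0.3$, more than 95% of the population is retained, yet no parent set can be determined. The reason is the time reversibility of Gaussian autoregressions (Weiss, 1975), which leaves all the evidence about direction at the two ends of the chain. A stable method must find evidence at every node. We show that Assumption 1, which excludes these unbounded linear mechanisms, provides it.

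### 2.2. Localization of the selection

Let $0<\tau\le1/L$ and $A\ge1/\tau$. Write $[x]$ for the result of clipping $x$ to $[-A,A]$ and rounding it toward zero to a multiple of $\tau^2$. We apply this coordinatewise to vectors, and put $\Gamma=\{[x]:x\in I\}$.

**Theorem 2.** *Suppose that Assumption 1 holds and $\kappa<\infty$. There is a set $B\subset\mathcal V$ with $|B|\le\tau^{-C}\kappa$ that has the following property. For every $T\subset\mathcal V$ with $|T|\le2d+1$, there are a set $B'\subset B$ and a law $\widetilde Q$ of a pair $(Z,X)\in\Gamma^{B'}\times I^p$ such that:*

*(i) $\widetilde Q$ is within $C\tau^2$ in total variation of the law of $([X_{B'}],X)$ under $Q$;*

*(ii) under $\widetilde Q$, for every $i\in T\setminus B'$, the variable $X_i-f_i(X_{\mathrm{pa}_i})$ has the law of $N_i$ and is independent of $(Z,X_1,\ldots,X_{i-1})$.*

We call the nodes of $B'$ *pinned* and those of $T\setminus B'$ *free*. Under $\widetilde Q$, we continue to write $N_i$ for the variable in (ii). Theorem 2 does not say that small marginals of $Q$ are close to those of $P$, since selection on a single hub can change all of them. It says that the structural equations of the free nodes persist, and that one set $B$ serves for every $T$.

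## 3. Nonparametric DAG Learning Algorithm

The algorithm treats each node separately. It keeps the regressions whose residuals look independent of the regressors, and then prefers those with the most concentrated residuals.

### 3.1. Proposed algorithm

For $0\le m\le d$, fix a finite set $\mathcal N_m\subset\mathcal F_m$ that approximates every member of $\mathcal F_m$ to within $\tau^2$ on $\Gamma^m$. Choosing one function from each occupied cell of a $\tau^2$-grid on $[-L,L]^{\Gamma^m}$ gives $\log|\mathcal N_m|\le A^C$.

A *candidate* for node $j$ is a pair $(S,g)$ with $S\subset\mathcal V\setminus\{j\}$, $|S|\le d$ and $g\in\mathcal N_{|S|}$. Its residual is $R=X_j-g([X_S])$. With $\omega=1/(2L^2)$, define

$$\mathrm{Dep}=\sum_{\xi\in\Gamma^S}\sup_r\big|\Pr(R>r,[X_S]=\xi)-\Pr(R>r)\Pr([X_S]=\xi)\big|,\qquad \mathrm{Fit}=|Ee^{\mathrm i\omega R}|.$$

The candidate *passes at level $\epsilon$* if $\mathrm{Dep}\le\epsilon$. In case (C), we also require that some $r$ satisfy

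$$\Pr(R>r)\le\epsilon\quad\text{and}\quad\Pr(R>r-t)\ge t^\gamma/L-\epsilon\ \text{ for all }0<t\le1.\tag{3.1}$$

A hat indicates that a quantity is computed from the empirical distribution.

**Algorithm 1**

1. Input: the sample and the parameters $\theta,\tau,A$.
2. For each $j\in\mathcal V$:
   - a. *Accept* the candidates that pass at level $\tau$ under the empirical distribution.
   - b. *Retain* the accepted candidates whose $\widehat{\mathrm{Fit}}$ is within $\theta$ of the largest accepted value.
   - c. Let $\widehat{\mathrm{pa}}_j$ be the intersection of the sets $S$ of the retained candidates, or $\emptyset$ if there are none.
3. Return: $\{\widehat{\mathrm{pa}}_j\}_{j\in\mathcal V}$.

Step a removes regressions that rely on descendants, and step b removes those that omit a parent. Step c is needed because selection can turn an unrelated variable into a close proxy for a hub. Choosing that proxy would create a false edge at every child of the hub. For fixed $\tau$ and $A$, the algorithm takes $O(p^{d+1}n\log n)$ operations.

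### 3.2. Tuning

The threshold $\theta$ is determined by the signal strength, and the tolerance $\tau$ by $\theta$. The *default tuning* is $\theta=\beta^C$, $\tau=\tau_0(\theta)$ and $A=1/\tau$, with $C$ and $\tau_0$ as in Theorem 3. It does not depend on $p$, the graph, $s$ or $\alpha$.

## 4. Statistical Guarantees

Fix a node $j\notin B$ and a candidate $(S,g)$. Apply Theorem 2 with $T=S\cup\mathrm{pa}_j\cup\{j\}$. Let $Y$ collect the variables $X_i$ for the free nodes $i\in S$ with $i>j$. Let $W$ collect the rounded values of the other nodes of $S$, where the value of a pinned node is read from $Z$. Under $\widetilde Q$, the statistics of the candidate are computed with $(W,[Y])$ in place of $[X_S]$. Note that $W$ is a function of $(Z,X_1,\ldots,X_{j-1})$.

**Lemma 1.** *Suppose that Assumption 1 holds. For each $\zeta\in(0,1/2]$, there is $\tau_1>0$, depending only on $(\zeta,d,L,\gamma)$, with the following property. If $\tau\le\tau_1$ and the candidate passes at level $2\tau$ under $\widetilde Q$, then*

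$$E_{\widetilde Q}\,|g(W,[Y])-g(W,0)|\le C\zeta.$$

*In case (C), one may take $\tau_1=\zeta^C$.*

Thus an accepted residual is essentially $N_j$ plus an independent term, and it cannot be much more concentrated than $N_j$. This leads to the main result.

**Theorem 3.** *Suppose that Assumption 1 holds and $\kappa<\infty$. For each $\theta\in(0,1/2]$, there is $\tau_0(\theta)>0$, depending only on $(\theta,d,L,\gamma)$ and equal to $\theta^C$ in case (C), with the following property. Let $\tau\le\tau_0(\theta)$, $A\ge1/\tau$, $\eta\in(0,1/2]$ and $n\ge A^C\log(p/\eta)$. Let $B$ be the set in Theorem 2, so that $|B|\le\tau^{-C}\kappa$. With probability at least $1-\eta$, the following hold for all $j\notin B$.*

*(a) If Assumption 2 holds, $\theta\le\beta^C$ and $\mathrm{pa}_j\cap B=\emptyset$, then $\widehat{\mathrm{pa}}_j=\mathrm{pa}_j$.*

*(b) If $Q(|X_i|>A)\le\tau^2$ for all $i\in\mathrm{pa}_j$, which always holds in case (C), then $\widehat{\mathrm{pa}}_j\subset\mathrm{pa}_j$.*

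*(c) In case (C), if Assumption 2 and (2.2) hold and $\theta\le(\alpha/2)^{C\log(1/\beta)}$, then $\widehat{\mathrm{pa}}_j=\mathrm{pa}_j$.*

**Corollary 1.** *Suppose that Assumptions 1 and 2 and (2.2) hold, and that every node has at most $D$ children, where $D\ge1$. There is $K=K(d,L,\gamma,\beta)$, polynomial in $1/\beta$ in case (C), such that each of the following holds with probability at least $1-\eta$.*

*(a) With the default tuning and $n\ge K\log(p/\eta)$,*

$$\mathrm{Err}\le KD\log(1/\alpha).$$

*(b) At most $K\log(1/\alpha)$ reported edges are false, whatever $D$ is. In case (C), this holds under the conditions of (a). In case (P), it holds with $A=1/\tau+C\sqrt{\log(1/\alpha)}$ and $n\ge A^C\log(p/\eta)$.*

*(c) In case (C), with the tuning of Theorem 3(c) and $n\ge(2/\alpha)^K\log(p/\eta)$, we have $\mathrm{Err}\le(2/\alpha)^K$, whatever $D$ is.*

Since Err is an integer, part (a) gives exact recovery whenever $\alpha>e^{-1/(KD)}$. At $\alpha=1$, it gives high-dimensional exact recovery with no condition on the ordering of the variances. Part (b) shows that hubs do not increase the number of false edges. The next result shows that hubs do increase the number of edges that can be hidden, and that the bounds are sharp.

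**Theorem 4.** *Let $1\le D\le p-1$. Put $a=2$ in case (P) and $a=4D$ in case (C). For every estimator, even one that is given $Q$ itself, there are a model satisfying Assumptions 1 and 2 with out-degree at most $D$, and a truncation to a box satisfying (2.2), such that*

$$E(\mathrm{Err})\ge\frac D2\min\left\{\Big\lfloor\frac p{D+1}\Big\rfloor,\Big\lfloor\frac{\log(1/\alpha)}{\log a}\Big\rfloor\right\}.$$

*Moreover, in case (C), for every integer $m\le\min\{p/2,\log_4(1/\alpha)\}$, selection satisfying (2.2) can turn a model without edges into exactly the law of a model with $m$ edges, with both models satisfying the assumptions.*

Take $\eta=1/p$ in Corollary 1. In case (P), for $\alpha\le1/2$ and $n\ge2K\log p$, the minimax expected number of wrong parent sets is then of order

$$\min\{p,\ D\log(1/\alpha)\}.$$

In either case, for fixed $D$, the fraction of wrong parent sets can be made to vanish if and only if $\log(1/\alpha)=o(p)$. Taking $D=\lfloor1/(4\alpha)\rfloor$, for small $\alpha$ and large $p$, shows that a power of $1/\alpha$ is necessary in Corollary 1(c). By the last part of Theorem 4, any method that is correct without selection can be made to report a number of false edges of order $\log(1/\alpha)$.

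## 5. Least Favorable Examples

The following examples prove Theorem 4. In the first two, let $m$ be the minimum displayed in the theorem. Form $m$ disjoint groups, each consisting of one hub and $D$ leaves, and leave the remaining nodes isolated. Each leaf equals either its noise, or its noise plus $f$ of its hub. This defines $2^{mD}$ models.

We show that all these models yield the same $Q$. Under the uniform prior on them, each leaf is then assigned a wrong parent set with probability at least $1/2$, which gives the bound $mD/2$.

**Example 1.** In case (P), take standard normal noise and $f(x)=\min\{\max(x,0),1\}$. Retain a unit when all its hubs are nonpositive. This has probability $2^{-m}\ge\alpha$. Since $f$ vanishes on the retained region, $Q$ does not depend on the model.

**Example 2.** In case (C), take noise uniform on $[-1,1]$ and $f=\sin$. Put $w=1/(2D)$. Retain a unit when its hubs lie in $[-w,w]$ and its leaves lie in $[-1+w,1-w]$. On this box, every group has constant density $2^{-(D+1)}$ under every model. Each group survives with probability $w(1-w)^D\ge1/(4D)$, so (2.2) holds.

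**Example 3.** In case (C), take $m$ independent pairs, each uniform on $[-2,2]^2$. Truncate each pair to $\{|x_1|\le1,\ |x_2-\sin x_1|\le1\}$, which has probability $1/4$. A retained pair has exactly the law of $X_1=N_1$, $X_2=\sin X_1+N_2$, with noise uniform on $[-1,1]$. This proves the last part of Theorem 4.

## 6. Discussion

This paper shows that a selection rule need not be modelled in order to learn most of a large nonparametric DAG. The rule has an information budget of $\log(1/\alpha)$, and each damaged node uses a fixed amount of it.

The optimality established here concerns the dependence on $p$, $\alpha$ and, in case (P), $D$. The constants are large, and in case (P) our proof makes them at least exponential in $1/\beta$. Algorithm 1 therefore shows what is attainable, and a practical version would need calibrated thresholds. Unbounded mechanisms cannot be admitted without further conditions, by Theorem 1. We do not know whether heavy-tailed noise can be admitted.

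## Supplementary Material

### S1. Proof of Theorem 1

The density of $P$ is $(2\pi)^{-p/2}\exp\{-q(x)/2+b^2x_p^2/2\}$, where

$$q(x)=(1+b^2)\sum_{j=1}^px_j^2-2b\sum_{j<p}x_jx_{j+1}.$$

The density of $P'$ is the same with $x_1^2$ in place of $x_p^2$. Select from $P$ with $s(x)=e^{-b^2x_p^2/2}$, and from $P'$ with $s(x)=e^{-b^2x_1^2/2}$. Both selected densities are proportional to $e^{-q/2}$. Since $\mathrm{Var}_P(X_p)\le1/(1-b^2)$, the common survival probability is $\{1+b^2\mathrm{Var}_P(X_p)\}^{-1/2}\ge\sqrt{1-b^2}$. ∎

### S2. Proof of Theorem 2

Write $X_{<i}=(X_1,\ldots,X_{i-1})$, and let $P_i(\cdot\mid x_{\mathrm{pa}_i})$ be the law of $f_i(x_{\mathrm{pa}_i})+N_i$. For $U\subset\mathcal V$, put

$$e_i(U)=E_Q\,\mathrm{KL}\big\{Q(X_i\in\cdot\mid X_{<i},[X_U])\ \big\|\ P_i(\cdot\mid X_{\mathrm{pa}_i})\big\}.$$

Since $[X_U]$ is a discrete function of $X$, the chain rule gives

$$\sum_{i=1}^pe_i(U)=E_Q\,\mathrm{KL}\{Q(\cdot\mid[X_U])\,\|\,P\}=\kappa+H([X_U]),$$

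where $H$ is the Shannon entropy under $Q$.

Entropy is at most the cross-entropy with respect to any law. Use the product law on $(\tau^2\mathbb Z)^U$ with weights proportional to $e^{-\sum_i|z_i|}$. As $|[x]|\le|x|$, this gives

$$H([X_U])\le E_Q\sum_{i\in U}|X_i|+|U|\log(3/\tau^2).$$

We have $|X_i|\le L+|N_i|$, and the noise terms are independent under $P$. The variational inequality for relative entropy therefore gives

$$E_Q\sum_{i\in U}|X_i|\le\kappa+\log E_P\exp\Big(\sum_{i\in U}|X_i|\Big)\le\kappa+C|U|.$$

Hence $\sum_ie_i(U)\le2\kappa+C|U|\log(1/\tau)$.

Set $B_0=\emptyset$ and $B_{l+1}=B_l\cup\{i:e_i(B_l)>\tau^4\}$. The last bound gives $|B_{l+1}|\le\tau^{-C}(\kappa+|B_l|)$. Thus $B=B_{2d+2}$ has at most $\tau^{-C}\kappa$ elements.

The $2d+2$ sets $B_{l+1}\setminus B_l$, $0\le l\le2d+1$, are disjoint, so one of them misses $T$. For that $l$, let $B'=B_l$. Every $i\in T\setminus B'$ then has $e_i(B')\le\tau^4$.

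Define $\widetilde Q$ by drawing $Z$ from the law of $[X_{B'}]$ under $Q$, and then drawing $X_1,\ldots,X_p$ in turn. For $i\in T\setminus B'$, use $P_i(\cdot\mid X_{\mathrm{pa}_i})$. For all other $i$, use a version of $Q(X_i\in\cdot\mid X_{<i},[X_{B'}]=Z)$ supported in $I$. Property (ii) holds by construction.

By the chain rule, the relative entropy of the $Q$-law of $([X_{B'}],X)$ with respect to $\widetilde Q$ is $\sum_{i\in T\setminus B'}e_i(B')\le(2d+1)\tau^4$. Pinsker's inequality gives (i). ∎

Successive conditioning in (ii) yields the following fact, which we use repeatedly.

**(F)** Under $\widetilde Q$, condition on $(Z,X_1,\ldots,X_l)$, where $l\ge0$. Any $m\le2d$ free variables with labels greater than $l$ then have a joint density that is at most $L^m$. In case (P), this density is bounded below on $[-M,M]^m$ by a positive number depending only on $(M,d,L)$, and the mass outside that cube is at most $Ce^{-cM^2}$.

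### S3. Two sublevel estimates

The oscillation of a function is the difference between its supremum and its infimum. We write Leb for Lebesgue measure. Part (b) below is a standard Cartan-type estimate, proved here in the form we need.

**Lemma S1.** *Let $1\le m\le2d$, $M\ge L$, $\zeta\in(0,1/2]$ and $v\in\mathbb R$. Suppose that the real function $h$ has oscillation at least $\zeta$ on $J=[-M,M]^m$.*

*(a) If $h$ is $2L$-Lipschitz, then $\mathrm{Leb}\{y\in J:|h(y)-v|\ge\zeta/4\}\ge\{\zeta/(8L)\}^m$.*

*(b) If $M=L$, and $h$ is holomorphic and bounded by $2L$ on $\Omega^m$, then for all $u\in(0,1/2]$,*

$$\mathrm{Leb}\{y\in J:|h(y)-v|\le u^{C\log(1/\zeta)}\}\le u.$$

*Proof.* Choose $y_0\in J$ with $|h(y_0)-v|\ge\zeta/2$. Part (a) follows by considering the points of $J$ within distance $\zeta/(8L)$ of $y_0$.

For (b), we may assume $|v|\le3L$, since otherwise the set is empty. For $y_1\in\partial J$, put

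$$F(z)=\frac{h\{y_0+z(y_1-y_0)\}-v}{5L}.$$

This function is holomorphic and bounded by one within distance $1/(2L^2)$ of $[0,1]$. Also $|F(0)|\ge e^{-k}$, where $k=\log(10L/\zeta)$. A fixed conformal map takes this neighborhood onto the unit disc, fixes $0$, and maps $[0,1]$ onto an interval $[0,r_0]$ with $r_0<1$. It is bi-Lipschitz on $[0,1]$, so we may work in the disc.

Let $z_1,\ldots,z_l$ be the zeros of $F$ in $|z|\le(1+r_0)/2$, counted with multiplicity. Divide $F$ by their Blaschke factors to obtain $F_0$. Then $|F_0|\le1$, and evaluation at zero gives $l\le Ck$ and $|F_0(0)|\ge e^{-k}$. Harnack's inequality for $-\log|F_0|$ on the smaller disc gives $|F_0|\ge e^{-Ck}$ on $[0,r_0]$. Consequently,

$$|F(x)|\ge e^{-Ck}\prod_{i\le l}\frac{|x-z_i|}2,\qquad x\in[0,r_0].$$

Cartan's lemma (Levin, 1996, Lecture 11) states that $\prod_{i\le l}|z-z_i|\ge(u'/e)^l$ outside a union of discs whose radii sum to at most $2u'$. Thus, for $u'\le1/2$, we have $|F|\ge(u'/C)^{Ck}$ outside a subset of the original segment $[0,1]$ of length at most $Cu'$. Integration in polar coordinates about $y_0$ bounds the exceptional volume in $J$ by $Cu'$. Taking $u'=u/C$ proves (b). ∎

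### S4. Proof of Lemma 1

All probabilities in this section are under $\widetilde Q$. We may assume that $Y$ has dimension $m\ge1$. Put

$$V=g(W,[Y]),\qquad\xi=(W,[Y]),\qquad\mathcal H=\sigma(Z,X_1,\ldots,X_j).$$

Then $R=X_j-V$ and $|R|\le|N_j|+2L$. Both $W$ and $X_j$ are $\mathcal H$-measurable. Define

$$\delta(\xi)=\sup_r|\Pr(R>r\mid\xi)-\Pr(R>r)|,$$

so that $E\delta(\xi)=\mathrm{Dep}\le2\tau$.

In case (C), let $M=L$. In case (P), use (F) to choose $M=M(\zeta)\ge L$ such that $\Pr(\|Y\|_\infty>M)\le\zeta$. Take $\tau\le\min(\zeta,1/M)$. On $J=[-M,M]^m$, rounding $y$ then changes $g(w,y)$ by at most $C\tau^2$. In case (C), this follows from Cauchy's estimate.

Call a value $w$ of $W$ *active* if $g(w,\cdot)$ has oscillation at least $\zeta$ on $J$. Let $\rho=\Pr(W\text{ is active})$. Then

$$E|V-g(W,0)|\le2L(\rho+\zeta)+\zeta+C\tau^2,$$

so it suffices to show that $\rho\le\zeta$.

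**Case (P).** Take $\tau$ so small that the rounding error is at most $\zeta/8$. By (F) and Lemma S1(a), there is $\sigma=\sigma(\zeta)\in(0,1)$ such that, when $W$ is active,

$$E\{(V-v)^2\mid\mathcal H\}\ge2\sigma\quad\text{for all }v.\tag{S.1}$$

Put $\Lambda=2L/\sigma$ and $\psi_w(\lambda)=\log E(e^{\lambda V}\mid W=w)$. Since $|\psi_w'|\le L$, some $\lambda_w\in[0,\Lambda]$ satisfies $\psi_w''(\lambda_w)\le\sigma$. Let $v_w=\psi_w'(\lambda_w)$, and define

$$G=1\{W\text{ is active}\}\,e^{\lambda_WV}\{(V-v_W)^2-2\sigma\}.$$

This is a function of $\xi$, and $|G|\le4L^2e^{L\Lambda}$. For active $w$,

$$E(G\mid W=w)=e^{\psi_w(\lambda_w)}\{\psi_w''(\lambda_w)-2\sigma\}\le-\sigma e^{-L\Lambda}.$$

Write $\mu(\lambda)=Ee^{\lambda R}$ and $\mu_\xi(\lambda)=E(e^{\lambda R}\mid\xi)$. Jensen's inequality gives $\mu\ge e^{-C\Lambda}$ on $[0,\Lambda]$. Therefore

$$E\{G\mu(\lambda_W)\}\le-\rho\sigma e^{-C\Lambda}.$$

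On the other hand, $e^{\lambda_WV}e^{\lambda_WR}=e^{\lambda_WX_j}$ is positive and $\mathcal H$-measurable. By (S.1),

$$E\{G\mu_\xi(\lambda_W)\}=E(Ge^{\lambda_WR})\ge0.$$

Subtracting the two inequalities gives

$$\rho\le C\sigma^{-1}e^{C\Lambda}\,E\sup_{0\le\lambda\le\Lambda}|\mu_\xi(\lambda)-\mu(\lambda)|.$$

For $u>0$, the function $r\mapsto e^{\lambda\min(r,u)}$ is monotone with total variation at most $e^{\Lambda u}$. The last expectation is therefore at most

$$2\tau e^{\Lambda u}+2E(e^{\Lambda R};R>u).$$

The second term tends to zero as $u\to\infty$, uniformly over the model class, because $|R|\le|N_j|+2L$. Choosing first $u$ large and then $\tau$ small gives $\rho\le\zeta$.

**Case (C).** Fix an active $w$, and condition on $W=w$. Define the measure

$$\nu(\cdot)=L^d\,\mathrm{Leb}\{y\in J:g(w,[y])\in\cdot\}.$$

Its total mass is at most $(2L^2)^d$. By (F), it dominates the conditional law of $V$ given $\mathcal H$. Apply Lemma S1(b) with $u=1/(8L^d)$. It gives $t=\zeta^C$ such that $\nu$ assigns mass at most $1/8$ to every interval of length $t$, provided that $C\tau^2\le t$.

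Put $v_0=-L$. Given a finite $v_l$, let $v_{l+1}$ be the first point $v$ among $v_l+t,v_l+2t,\ldots$ for which $\nu[v_l,v)\ge1/4$. If there is no such point, put $v_{l+1}=\infty$. Then

$$\nu[v_l-t,v_{l+1})\le1/2,$$

and the sequence reaches $\infty$ within $l_0=4(2L^2)^d+1$ steps. The probabilities $a_l=\Pr(V\ge v_l\mid w)$ thus start at one and reach zero within $l_0$ steps.

Let $r$ be as in (3.1). Put $q=t^\gamma/(2L)$, and take $2\tau\le q$, so that $\Pr(R>r-t)\ge q$. Define

$$\epsilon_w=2\tau+E\{\delta(\xi)\mid w\},\qquad O_l=\{X_j>v_l+r-t\}.$$

Since $V$ is a function of $\xi$, we have the following three bounds.

- The event $O_l$ contains $\{V\ge v_l,\ R>r-t\}$, so $\Pr(O_l\mid w)\ge qa_l-\epsilon_w$.
- On $O_l\cap\{V<v_l-t\}$ we have $R>r$, so this event has conditional probability at most $\epsilon_w$.
- Since $O_l\in\mathcal H$, the event $O_l\cap\{v_l-t\le V<v_{l+1}\}$ has conditional probability at most $\Pr(O_l\mid w)/2$.

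Together they give $a_{l+1}\ge(q/2)a_l-2\epsilon_w$. Iterating until $a_l=0$ yields $4\epsilon_w\ge(q/2)^{l_0}$ for every active $w$. As $E\epsilon_W\le4\tau$, we obtain $\rho\le16\tau(2/q)^{l_0}$. This is at most $\zeta$ when $\tau\le\zeta^C$. ∎

### S5. Proof of Theorem 3

Let $\zeta=c\theta$ for a sufficiently small $c$. Choose $\tau_0\le\min\{\tau_1(\zeta),\zeta\}$ so small that each term $C\tau^2$ below is at most $\tau$. In case (C), a fixed power of $\theta$ suffices.

**Step 1: Sampling error.** Over all the nodes, there are at most $p^{d+1}\exp(A^C)$ candidates. Fix one of them and a cell $\xi$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) to the variable that equals $R$ on that cell and $-\infty$ elsewhere. It gives

$$\sup_r\big|\widehat Q(R>r,[X_S]=\xi)-Q(R>r,[X_S]=\xi)\big|\le\tau^2|\Gamma|^{-d},$$

except with probability at most $2\exp(-2n\tau^4|\Gamma|^{-2d})$. Hoeffding's inequality controls Fit.

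Take a union bound. For $n\ge A^C\log(p/\eta)$, with probability at least $1-\eta$, the empirical values of Dep, Fit and the survival function of $R$ are all within $C\tau^2$ of their values under $Q$. We work on this event. These quantities are also Lipschitz in total variation, with an absolute constant. Replacing $Q$ by $\widetilde Q$ therefore costs a further $C\tau^2$.

**Step 2: An upper bound for accepted candidates.** Let $j\notin B$, and let $(S,g)$ be accepted. It passes at level $2\tau$ under its law $\widetilde Q$, so Lemma 1 applies. Put

$$\Delta=f_j(X_{\mathrm{pa}_j})-g(W,0),\qquad\phi_j=|Ee^{\mathrm i\omega N_j}|.$$

Under $\widetilde Q$, the variable $\Delta$ is independent of $N_j$, and $E|R-N_j-\Delta|\le C\zeta$. Hence

$$\widehat{\mathrm{Fit}}\le\phi_j|E_{\widetilde Q}e^{\mathrm i\omega\Delta}|+C\zeta.$$

Assumption 1 gives $\omega^2EN_j^2\le1$, so $\phi_j\ge1/2$. If $\Delta'$ is an independent copy of $\Delta$, then $\omega|\Delta-\Delta'|\le4L\omega\le\pi$. It follows that

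$$1-|Ee^{\mathrm i\omega\Delta}|\ge\tfrac12E[1-\cos\{\omega(\Delta-\Delta')\}]\ge c\,\mathrm{Var}(\Delta).$$

By the choice of $\zeta$, every accepted candidate satisfies

$$\widehat{\mathrm{Fit}}\le\phi_j-c\,\mathrm{Var}_{\widetilde Q}(\Delta)+\theta/2.\tag{S.2}$$

**Step 3: The true parent set is retained.** Choose $g^*\in\mathcal N_{|\mathrm{pa}_j|}$ within $\tau^2$ of $f_j$ on the grid. Apply Theorem 2 with $T=\mathrm{pa}_j\cup\{j\}$, and work with the $X$-marginal of the resulting $\widetilde Q$.

Under the hypothesis of any of (a), (b) or (c), all the parents lie in $[-A,A]$ with probability at least $1-C\tau^2$. In (a), this holds because the parents are free. The residual of $(\mathrm{pa}_j,g^*)$ is $N_j+U$, where

$$U=f_j(X_{\mathrm{pa}_j})-g^*([X_{\mathrm{pa}_j}]),\qquad E|U|\le C\tau^2.$$

The noise $N_j$ is independent of $X_{\mathrm{pa}_j}$ and has density at most $L$. Thus

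$$\sup_r|\Pr(N_j+U>r\mid X_{\mathrm{pa}_j})-\Pr(N_j>r)|\le L|U|.$$

Averaging and applying Step 1 gives $\widehat{\mathrm{Dep}}\le C\tau^2$. It also shows that the empirical survival function of the residual is within $C\tau^2$ of that of $N_j$, which gives (3.1) with $r=r_j$ in case (C). This candidate is therefore accepted. Moreover, $\widehat{\mathrm{Fit}}\ge\phi_j-C\tau^2\ge\phi_j-\theta/2$.

By (S.2), it is retained, which proves (b). It also follows that every retained candidate has $\widehat{\mathrm{Fit}}\ge\phi_j-3\theta/2$, and hence

$$\mathrm{Var}_{\widetilde Q}(\Delta)\le C\theta.\tag{S.3}$$

**Step 4: No retained candidate omits a parent.** Suppose that $(S,g)$ is retained and that $k\in\mathrm{pa}_j\setminus S$. Use the law $\widetilde Q$ attached to this candidate, and put $v=E_{\widetilde Q}\Delta$.

For (a), let $Y'$ collect the free variables of $T$ that precede $j$. They number $m\le2d$ and include all the parents. Condition on $Z$. Let $h(Y')$ be the expression defining $\Delta$, with the rounding of the free variables removed. Then $|h(Y')-\Delta|\le C\tau^2$ whenever $Y'\in[-L,L]^m$.

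The term involving $g$ does not depend on coordinate $k$. By Assumption 2, $h$ therefore has oscillation at least $\beta$ on $[-L,L]^m$. Combine (F) with Lemma S1(a) in case (P), or with Lemma S1(b) and $u=1/(2L^{2d})$ in case (C). In both cases,

$$E_{\widetilde Q}\big[\{h(Y')-v\}^2\,1\{Y'\in[-L,L]^m\}\,\big|\,Z\big]\ge\beta^{2C_1}$$

for some $C_1=C_1(d,L)$. Hence $\mathrm{Var}_{\widetilde Q}(\Delta)^{1/2}\ge\beta^{C_1}-C\tau^2$. Since $\tau\le\theta$, this contradicts (S.3) when $\theta\le\beta^C$ with $C$ large. Every retained set thus contains $\mathrm{pa}_j$, and Step 3 completes the proof of (a).

For (c), note that $\Delta$ is bounded. By (S.3) and Theorem 2(i), $E_Q(\Delta-v)^2\le C\theta$, where now $Z=[X_{B'}]$. Remove all rounding from $\Delta$, at a cost of $C\tau^2$. The result is a function $h$ of at most $2d$ coordinates of $X$, with oscillation at least $\beta$.

These coordinates have joint density at most $L^{2d}$ under $P$, and hence at most $L^{2d}/\alpha$ under $Q$. Lemma S1(b) with $u=\alpha/(2L^{2d})$ gives

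$$\{E_Q(h-v)^2\}^{1/2}\ge(\alpha/2)^{C_2\log(1/\beta)}$$

for some $C_2=C_2(d,L)$. This is a contradiction under the stated condition on $\theta$, and (c) follows. ∎

### S6. Proof of Corollary 1

We have $|B|\le\tau^{-C}\log(1/\alpha)$. By Theorem 3(a), errors occur only at nodes of $B$ and their children. There are at most $2D|B|$ such nodes, which proves (a).

For (b), in case (P) we have $Q(|X_i|>A)\le C\alpha^{-1}e^{-cA^2}$. For the stated $A$, this is at most $\tau^2$ once $\tau_0$ is below a constant. In both cases, Theorem 3(b) then shows that every false edge points into $B$. There are at most $d|B|$ such edges.

For (c), take $\theta=(\alpha/2)^{C\log(1/\beta)}$, $\tau=\theta^C$ and $A=1/\tau$. Theorem 3(c) gives $\mathrm{Err}\le|B|\le(2/\alpha)^K$. ∎
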